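\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\sphere}{\textsc{Sphere}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\unif}{Unif}

\title{Weakly Damped Particle Swarm Optimisation\\
Minimises Smooth Strongly Convex Functions\\
in Polynomial Time with High Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The basic particle swarm optimiser (PSO) can stagnate on functions as
simple as \sphere, and runtime guarantees in $n$ dimensions have so
far required changes to the algorithm. We show that a suitable choice
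of parameters is enough. Let both acceleration coefficients equal an
inverse-polynomially small number $\varphi$, and let the inertia factor
be $1-\varphi^a$ for a fixed $1/2<a\le 9/16$. On every smooth, strongly
convex function whose minimiser lies in the initialisation box, the
unmodified PSO then reaches accuracy $\epsilon$ with probability at
least $1-p$ within a number of evaluations that is polynomial in $n$,
the swarm size, the condition number, $1/p$ and $\log(1/\epsilon)$.
This holds even for a single particle. With restarts, the expected
first hitting time is polynomial. On smooth functions with a bounded
initial sublevel set, convex or not, the swarm finds an approximately
stationary point in polynomial time with high probability. The main
result is false for $0<a<1/2$. The degrees of our polynomials are
large, and the constant parameter settings used in practice are not
covered.
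\end{abstract}

\section{Introduction}

Particle Swarm Optimisation (PSO), due to Kennedy and Eberhart
\cite{KE95}, searches for a minimum of a function $f:\R^n\to\R$ using
only comparisons of function values. Each of $m$ particles keeps a
fraction $\omega$ of its velocity from one step to the next. It is also
pulled towards its own best position $P_t$ and towards the best position
$G_t$ of the swarm, with random strengths bounded by $\varphi_1$ and
$\varphi_2$. The details are in Algorithm~\ref{alg:pso}. We study a
basic question about this algorithm. Is there any setting of its
parameters for which it is provably efficient in $n$ dimensions?

Early theory dealt with the stability of a particle whose attractors
$P$ and $G$ are held fixed. Ozcan and Mohan \cite{OM99}, Clerc and
Kennedy \cite{CK02} and Trelea \cite{Tre03} described the trajectories
that arise when the random factors are replaced by constants. Jiang et
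al.\ \cite{JLY07} and Poli \cite{Pol09} kept the random factors and
determined when the variance of the position converges. For
$\varphi_1=\varphi_2=\varphi$ and $0\le\omega<1$, their convergence
region is
\begin{equation}\label{eq:region}
  0<\varphi<\frac{12(1-\omega^2)}{7-5\omega}.
\end{equation}
A particle has also been viewed as a damped mass on a spring
\cite{BB02,FG11}. The objective function plays no part in these
stability conditions, so they do not tell us whether the swarm finds a
good solution.

Lehre and Witt \cite{LW11} therefore proposed to study the \emph{first
hitting time} (FHT), the number of evaluations until a point within
$\epsilon$ of the optimal value is seen. They set two goals: the expected
FHT should be finite, and it should be polynomial in $n$ and
$1/\epsilon$. They showed that the basic PSO misses the first goal on
the one-dimensional \sphere with one particle, and in certain
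configurations also with two. They then introduced the Noisy PSO, which
adds an independent perturbation to each velocity, and obtained a finite
expected FHT for it on a one-sided, one-dimensional version of \sphere.

For the unmodified algorithm, Schmitt and Wanka \cite{SW15} showed
almost sure convergence to a local optimum in one dimension under
suitable parameters. Schmitt \cite{Sch15} obtained a linear rate on
one-dimensional unimodal functions. In higher dimensions, Ra{\ss} et
al.\ \cite{RSW15} observed that small swarms stop moving in some
coordinates, and explained this under modelling assumptions.

The positive results in $\R^n$ concern altered algorithms. The
Guaranteed Convergence PSO gives the best particle a separate sampling
rule \cite{BE10}, and Witt \cite{Wit09} proved that with one particle it
needs $O(n\log(1/\epsilon))$ steps on \sphere with overwhelming
probability. Schmitt and Wanka \cite{SW15} force random moves when the
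swarm becomes too slow. The mean-field analyses of Huang et al.\
\cite{HQR23} and Borghi et al.\ \cite{BHK26} replace the global best by
a weighted average, and the latter also adds a noise floor. Bianchi et
al.\ \cite{BDY26} keep the exact best positions and derive a
continuous-time limit, for a variant with additive noise and no inertia.
Runtime bounds are also known for versions of PSO on discrete spaces
\cite{SuW10}. To our knowledge, no bound polynomial in $n$ has been
proved for the basic PSO on \sphere, for any parameters or swarm size.

This paper gives such a bound. We take $\varphi_1=\varphi_2=\varphi$
small and $\omega=1-\varphi^a$, and make three contributions. In
Section~\ref{sec:stagnation}, we observe that for $a<1/2$ a single
particle fails on the one-dimensional \sphere with probability close to
$1/2$. In Section~\ref{sec:main}, we prove the main result. For
$1/2<a\le 9/16$ and inverse-polynomially small $\varphi$, the FHT on
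smooth, strongly convex functions with minimiser in the initialisation
box is, with high probability, polynomial in $n$, $m$, the condition
number and $\log(1/\epsilon)$. These parameters satisfy
\eqref{eq:region}, and nothing is assumed about the evolution of $P_t$
and $G_t$. With restarts, both goals of Lehre and Witt are met on this
class. In Section~\ref{sec:nonconvex}, we drop convexity and bound the
time to find a point with small gradient, assuming a bounded initial
sublevel set.

The proof shows that a weakly damped particle produces by itself the
kind of perturbation that the Noisy PSO adds from outside. That
coordinatewise random factors diversify the search directions was
pointed out by Wilke et al.\ \cite{WKG07}. Here they turn the best
particle into a randomised local search with a slowly decreasing step
size. This search resembles the (1+1)~ES \cite{Jag07} with mirrored
sampling \cite{BAH10}, and our estimate of the gain from one sample is
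of the kind used for random direct search \cite{BGR20}.

\section{Preliminaries}\label{sec:prelim}

Algorithm~\ref{alg:pso} is the basic PSO considered in
\cite{JLY07,LW11}. The best positions are updated at the end of each
iteration, using the positions just evaluated. The symbol $\odot$
denotes the coordinatewise product. All random choices are independent,
and ties between particles are broken by their index.

\begin{algorithm}[ht]
\caption{Basic PSO}\label{alg:pso}
\begin{algorithmic}
\STATE For each $i\in[m]$, draw
  $X_0^{(i)},V_0^{(i)}\sim\unif[-\alpha,\alpha]^n$ and set
  $P_0^{(i)}=X_0^{(i)}$.
\STATE Let $G_0$ be the best of $P_0^{(1)},\dots,P_0^{(m)}$.
\FOR{$t=0,1,\dots$}
  \FOR{each particle $i\in[m]$}
    \STATE Draw $R_t^{(i)},S_t^{(i)}\sim\unif[0,1]^n$.
    \STATE $V_{t+1}^{(i)}=\omega V_t^{(i)}
      +\varphi_1R_t^{(i)}\odot(P_t^{(i)}-X_t^{(i)})
      +\varphi_2S_t^{(i)}\odot(G_t-X_t^{(i)})$
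    \STATE $X_{t+1}^{(i)}=X_t^{(i)}+V_{t+1}^{(i)}$
    \STATE $P_{t+1}^{(i)}=X_{t+1}^{(i)}$ if
      $f(X_{t+1}^{(i)})<f(P_t^{(i)})$, and $P_{t+1}^{(i)}=P_t^{(i)}$
      otherwise.
  \ENDFOR
  \STATE Let $G_{t+1}$ be the best of
    $P_{t+1}^{(1)},\dots,P_{t+1}^{(m)}$ if that point is strictly
    better than $G_t$, and $G_{t+1}=G_t$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The \emph{leader} at time $t$ is the particle that supplied $G_t$. Its
personal best equals $G_t$. We write $\F_t$ for the history up to time
$t$, which does not include $R_t$ and $S_t$.

Let $x^*$ be a global minimiser of $f$. The FHT for accuracy $\epsilon$
is the number of evaluations until a point $x$ with
$f(x)-f(x^*)<\epsilon$ is evaluated. Up to time $t$, the algorithm makes
$m(t+1)$ evaluations. A differentiable function $f$ is
\emph{$L$-smooth} if $\nabla f$ is $L$-Lipschitz in the Euclidean norm.
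It is \emph{$\mu$-strongly convex} if $f(x)-\mu\norm{x}^2/2$ is convex,
where $\mu>0$. The ratio $L/\mu$ is the condition number. We use the
standard inequalities
\begin{equation}\label{eq:smooth}
  f(x+y)\le f(x)+\ip{\nabla f(x)}{y}+L\norm{y}^2/2
\end{equation}
for $L$-smooth functions, and
\begin{equation}\label{eq:convex}
  \mu\norm{x-x^*}^2/2\le f(x)-f(x^*)\le\norm{\nabla f(x)}^2/(2\mu)
\end{equation}
for $\mu$-strongly convex functions. The function \sphere, given by
$\norm{x}^2$, has $L=\mu=2$.

\section{Stagnation under Strong Damping}\label{sec:stagnation}

We begin with a simple obstruction, which shows where to look for good
parameters. A strongly damped particle that sets off in the wrong
direction creeps back to its starting point and never sees the other
side.

\begin{proposition}\label{prop:overdamped}
Let $n=m=1$, $0\le\omega<1$, $\varphi_1,\varphi_2\ge0$ and
$\varphi_1+\varphi_2\le(1-\sqrt\omega)^2$. For $0<\epsilon<\alpha^2$,
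the FHT of the basic PSO on \sphere is infinite with probability at
least $(1-\sqrt\epsilon/\alpha)/2$.
\end{proposition}

\begin{proof}
With the stated probability, $X_0^2\ge\epsilon$ and $X_0V_0>0$. By
symmetry, assume that $X_0$ and $V_0$ are positive. Put $r=\sqrt\omega$
and $Y_t=X_t-X_0$, so that $Y_0=0$ and $Y_1=\omega V_0\ge0$. As long as
the best position is $X_0$,
\[
  Y_{t+1}=(1+\omega-\varphi_1R_t-\varphi_2S_t)Y_t-r^2Y_{t-1},
\]
and the coefficient of $Y_t$ is at least $2r$. Hence
$Y_t\ge rY_{t-1}\ge0$ implies $Y_{t+1}\ge rY_t\ge0$. By induction,
$X_t\ge X_0$ for all $t$, and the best position never changes.
\end{proof}

Let $\varphi_1=\varphi_2=\varphi$ and $\omega=1-\varphi^a$. Then
$(1-\sqrt\omega)^2\ge\varphi^{2a}/4$, so the proposition applies for
every $0<a<1/2$ once $\varphi$ is small. For $a>1/2$, the particles
oscillate many times before they slow down. We call this regime
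\emph{weakly damped}.

\section{Polynomial First Hitting Time}\label{sec:main}

Our main result covers every dimension and swarm size, and uses the
random initialisation of Algorithm~\ref{alg:pso}.

\begin{theorem}\label{thm:main}
For every $a\in(1/2,9/16]$ there is a constant $c$ such that the
following holds. Let $f:\R^n\to\R$ be $L$-smooth and $\mu$-strongly
convex with minimiser $x^*\in[-\alpha,\alpha]^n$. Let $m\ge1$,
$\epsilon>0$ and $0<p\le1/2$. Run the basic PSO with $m$ particles,
$\varphi_1=\varphi_2=\varphi$ and $\omega=1-\varphi^a$, where
\[
  0<\varphi\le\left(\frac{nm}{p}\cdot\frac{L}{\mu}\cdot
  \ln\Bigl(3+\frac{L\alpha^2}{\epsilon}\Bigr)\right)^{-c}.
\]
Then, with probability at least $1-p$,
\[
  f(G_t)-f(x^*)\le\frac{L\alpha^2}{\varphi}\,\omega^t
  \quad\text{for all}\quad
  t\le t_\epsilon:=\left\lceil\varphi^{-a}
  \ln\Bigl(1+\frac{L\alpha^2}{\varphi\epsilon}\Bigr)\right\rceil,
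\]
and the FHT for accuracy $\epsilon$ is at most $m(t_\epsilon+1)$.
\end{theorem}

If $\varphi$ equals its upper bound, then $m(t_\epsilon+1)$ is
polynomial in $n$, $m$, $L/\mu$, $1/p$ and $\ln(3+L\alpha^2/\epsilon)$.
The proof gives a large value of $c$, which we have not tried to
optimise. The parameters lie in the convergence region, since the
right-hand side of \eqref{eq:region} is of order $\varphi^a$.
Proposition~\ref{prop:overdamped} shows that the theorem is false for
$0<a<1/2$.

The failure probability cannot be removed, because the expected FHT is
infinite for $n=m=1$ \cite[Proposition~1]{LW11}. However, taking $p=1/2$
and repeating independent runs gives a bound in expectation.

\begin{corollary}\label{cor:restart}
In the setting of Theorem~\ref{thm:main} with $p=1/2$, restart the basic
PSO from a fresh initialisation after every $t_\epsilon$ iterations.
Then the expected FHT is at most $2m(t_\epsilon+1)$.
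\end{corollary}

We outline the proof before giving it. As the attraction is weak, each
particle swings far out along the line given by its initial velocity.
It returns to the region of good solutions only briefly, once per half
period (Lemmas~\ref{lem:orbit} and~\ref{lem:noise}). During a swing, the
random factors act on the large distance between the particle and its
attractors. The leader therefore misses the global best by a random
vector when it returns. The size of this vector is set by the amplitude
of the swing, however close together the best positions are
(Lemma~\ref{lem:fresh}). An unsuccessful offset is mirrored at the next
return (Lemma~\ref{lem:reflect}), where it does no harm to first order.
So the leader makes progress unless the gradient is already small
(Lemmas~\ref{lem:leader} and~\ref{lem:gradient}). Finally, equal
acceleration coefficients make the other particles follow
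(Lemma~\ref{lem:follow}), so that any of them can take over the lead.

\paragraph{Normalisation.}
The update rules commute with translations and scalings of the search
space, and use only comparisons. We may therefore assume that
$\alpha=L=1$, $x^*=0$ and $f(0)=0$. The initial positions then lie in a
translate of $[-1,1]^n$. We have $f(x)\le\norm{x}^2/2$ and
$\norm{\nabla f(x)}\le\norm{x}$. Define
\[
  D(x):=\sup\{\norm{y}: f(y)\le f(x)\}.
\]
Then $\norm{x}\le D(x)$, and $D(G_t)$ and $D(P_t^{(i)})$ are
non-increasing in $t$.

Put $r=\sqrt\omega$, and define $\theta\in(0,\pi/2)$ by
$2r\cos\theta=1+\omega-\varphi$. This is equivalent to
$4r\sin^2(\theta/2)=\varphi-(1-r)^2$. Since $a>1/2$, the angle exists
for small $\varphi$, and $\theta=(1+o(1))\sqrt\varphi$ as
$\varphi\to0$. Let
\[
  N=\frac{\pi}{\theta},\qquad Q=\frac{\theta}{1-\omega},\qquad
  K=\lfloor Q/2\rfloor,\qquad A_t=\frac{r^t}{\theta},\qquad
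  \sigma_t=\frac{r^t}{\sqrt\theta}.
\]
Here $N$ is the half period, which need not be an integer, $A_t$ is the
scale of a swing, and $\sigma_t$ is the scale of the noise collected in
one swing. We have $Q=(1+o(1))\varphi^{1/2-a}\to\infty$ and
$r^{(K+3)N}\to e^{-\pi/4}$. Using $a\le9/16$, we get for small $\varphi$
that
\begin{equation}\label{eq:scales}
  \frac{r^t}{\sigma_t}=\frac{\sigma_t}{A_t}=\sqrt\theta\le2Q^{-4}
  \qquad\text{and}\qquad r^{(K+3)N}\ge\frac13 .
\end{equation}

\paragraph{Conventions.}
Let $U=\varphi^{-\eta}$ for a constant $\eta>0$. We write $x\lesssim y$
if $x\le U^Cy$, where $C$ is an absolute constant that does not depend
on $\eta$. Only finitely many such constants occur. We choose
$\eta=\eta(a)$ so small that $U^C\le Q^{1/100}$ for all of them when
$\varphi$ is small. Thus a quantity that is $\lesssim Q^{\beta}$ is
negligible compared with one that is $\gtrsim Q^{\beta+1/20}$. We assume
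throughout that $\varphi$ is below a threshold $\varphi_0(a)$, small
enough for all asymptotic estimates below. In particular,
$U\ge4\ln(1/\varphi)\ge4$.

Lemmas~\ref{lem:orbit} to~\ref{lem:gradient} do not use convexity. They
need only smoothness, the normalisation above, and
\begin{equation}\label{eq:standing}
  n,m\le U,\qquad D(x)\le2U\text{ for all $x$ in the initialisation box.}
\end{equation}
With probability at least $1-nmU^{-4}\ge1-U^{-2}$, all coordinates of
all initial velocities have absolute value at least $U^{-4}$. From now
on we condition on an initial state with this property. The time
horizon is $T=\lfloor U\varphi^{-a}\rfloor$, so that
$\theta T\lesssim Q$.

\paragraph{The motion of a particle.}
We drop the particle index. With $M_t=(P_t+G_t)/2$, the velocity update
reads $V_{t+1}=\omega V_t+\varphi(M_t-X_t)+\xi_t$, where
\[
  \xi_t=\varphi\,(R_t-\tfrac12)\odot(P_t-X_t)
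       +\varphi\,(S_t-\tfrac12)\odot(G_t-X_t)
\]
and $1/2$ is subtracted in each coordinate. Note that
$E(\xi_t\mid\F_t)=0$. The positions satisfy a linear recurrence of order
two, whose characteristic roots have modulus $r$ and arguments
$\pm\theta$. For all $s\le t$ and $z\in\R^n$, its solution is
\begin{equation}\label{eq:solution}
  X_t-z=c_{t-s}(X_s-z)+\omega h_{t-s}V_s
   +\sum_{u=s}^{t-1}h_{t-u}\bigl(\varphi(M_u-z)+\xi_u\bigr),
\end{equation}
where
\[
  h_j=r^{j-1}\frac{\sin j\theta}{\sin\theta},\qquad
  c_j=h_{j+1}-\omega h_j
     =r^j\Bigl(\cos j\theta+(\cos\theta-r)
       \frac{\sin j\theta}{\sin\theta}\Bigr).
\]
Indeed, both sides agree for $t=s$ and $t=s+1$, and satisfy the same
recurrence. The identity holds for every outcome of the random choices,
however the best positions change. Since $|\cos\theta-r|\le\theta$, we
have
\begin{equation}\label{eq:kernel}
  |c_j|\lesssim r^j\qquad\text{and}\qquad
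  \frac{r^j|\sin j\theta|}{\theta}\le|h_j|
  \lesssim\frac{r^j|\sin j\theta|}{\theta}.
\end{equation}

Call a time $t$ \emph{regular} if every particle satisfies
\begin{align}
  D(G_t)&\le Q^{4/5}\sigma_t,\tag{R1}\\
  D(P_t)&\le Q^{2}\sigma_t,\tag{R2}\\
  \norm{X_t-\omega h_tV_0}&\le Q^{-2/3}A_t.\tag{R3}
\end{align}
Time $0$ is regular by \eqref{eq:scales} and \eqref{eq:standing}. Let
the stopping time $\tau$ be the minimum of $T$ and the first time that
is not regular. Our aim is to show that $\tau=T$ with high probability.
We first collect some consequences of regularity.

\begin{lemma}\label{lem:orbit}
The following holds for every particle and every $t<\tau$.
\begin{enumerate}
\item[(a)] $\norm{\xi_t}\lesssim\theta r^t$ and
  $\norm{V_t}\lesssim Qr^t$.
\item[(b)] If $X_t=P_t$, then $|t-kN|\le N/\sqrt Q-1$ for some integer
  $k\ge0$.
\item[(c)] If $|\sin t\theta|\ge1/2$, then
  $E(\ip{e}{\xi_t}^2\mid\F_t)\gtrsim\theta^2r^{2t}$ for every
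  $\F_t$-measurable unit vector $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
By regularity, \eqref{eq:scales} and \eqref{eq:kernel}, the norms of
$X_t$, $P_t$ and $G_t$ are $\lesssim A_t$. Hence both $\norm{\xi_t}$ and
$\norm{V_{t+1}-\omega V_t}$ are $\lesssim\varphi A_t\lesssim\theta r^t$.
As $\omega\le r$, summing over the earlier steps gives
$\norm{V_t}\lesssim(1+\theta T)r^t\lesssim Qr^t$. This proves (a).

Every coordinate of $\omega h_tV_0$ has absolute value at least
$\omega U^{-4}A_t|\sin t\theta|$. If $X_t=P_t$, then (R2) and (R3) give
$\norm{\omega h_tV_0}\lesssim Q^{-2/3}A_t$, and so
$|\sin t\theta|\lesssim Q^{-2/3}$. The distance from $t$ to the nearest
multiple of $N$ is at most $N|\sin t\theta|/2$, which proves (b).

If $|\sin t\theta|\ge1/2$, the same lower bound together with (R1) and
(R3) shows that $|G_{t,j}-X_{t,j}|\gtrsim A_t$ in every coordinate $j$.
By independence of the random factors,
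\[
  E(\ip{e}{\xi_t}^2\mid\F_t)\ge\frac{\varphi^2}{12}\sum_{j=1}^n
  e_j^2(G_{t,j}-X_{t,j})^2\gtrsim\varphi^2A_t^2\gtrsim\theta^2r^{2t}.
  \qedhere
\]
\end{proof}

For $s\le t\le t'$, let
\[
  Z(s,t,t')=\sum_{u=s}^{t-1}h_{t'-u}\,\xi_u\,\mathbf{1}\{u<\tau\}.
\]
This is the effect at time $t'$ of the noise injected between $s$ and
$t$. The next lemma bounds it from above, and shows that the orbit
condition (R3) does not fail first.

\begin{lemma}\label{lem:noise}
With probability at least $1-U^{-2}$, every particle satisfies
\begin{equation}
  \norm{Z(s,t,t')}\lesssim\sigma_{t'}\sqrt{\theta(t-s)}
  \qquad\text{for all }0\le s\le t\le t'\le T.\tag{E1}
\end{equation}
If (E1) holds, then (R3) holds at time $\tau$.
\end{lemma}

\begin{proof}
The terms of $Z(s,t,t')$ are martingale differences. By
\eqref{eq:kernel} and Lemma~\ref{lem:orbit}(a), their norms are bounded
by a deterministic number $B\lesssim r^{t'}=\sigma_{t'}\sqrt\theta$. By
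the Azuma--Hoeffding inequality, a given coordinate of the sum exceeds
$UB\sqrt{t-s}$ in absolute value with probability at most
$2e^{-U^2/2}$. There are at most $nm(T+1)^3$ cases, a number polynomial
in $1/\varphi$. A union bound proves the first claim.

For the second, apply \eqref{eq:solution} with $s=0$, $t=\tau$ and
$z=0$. For $u<\tau$, regularity gives
$\varphi|h_{\tau-u}|\norm{M_u}\lesssim\theta Q^2\sigma_\tau$. Therefore
\[
  \norm{X_\tau-\omega h_\tau V_0}
  \lesssim r^\tau+\theta TQ^2\sigma_\tau+\sqrt{\theta T}\,\sigma_\tau
  \lesssim Q^3\sigma_\tau\lesssim Q^{-1}A_\tau,
\]
which implies (R3).
\end{proof}

Over a whole number of half periods, the velocity drops out of
\eqref{eq:solution} up to a small error.

\begin{lemma}\label{lem:reflect}
Let $s\le t<\tau$, and let $\ell\ge0$ be an integer with
$|t-s-\ell N|\le1$. If $\norm{X_s-z}\le Q^3\sigma_s$, then
\[
  X_t-z=(-1)^\ell r^{t-s}(X_s-z)
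   +\sum_{u=s}^{t-1}\varphi h_{t-u}(M_u-z)+Z(s,t,t)+\Delta,
\]
where $\norm{\Delta}\lesssim Q^{-3}\sigma_t$.
\end{lemma}

\begin{proof}
For $j=t-s$ we have $|j\theta-\ell\pi|\le\theta$. Hence
$|h_j|\lesssim r^j$ and $|c_j-(-1)^\ell r^j|\lesssim\theta r^j$. By
\eqref{eq:solution} and Lemma~\ref{lem:orbit}(a),
$\norm{\Delta}\lesssim\theta Q^3\sigma_t+Qr^t$. Now use
\eqref{eq:scales}.
\end{proof}

For $k\ge0$, the $k$-th \emph{window} is the set $I_k$ of times $t\ge0$
with $|t-kN|\le N/\sqrt Q$. Let $w_k$ be its last element. By
Lemma~\ref{lem:orbit}(b), before time $\tau$ the best positions change
only inside windows. Such changes have little effect within the same
window. Indeed, a window has $\lesssim1/(\theta\sqrt Q)$ elements, and
$|\sin(t-u)\theta|\lesssim1/\sqrt Q$ for any two of them, so
\eqref{eq:kernel} gives
\begin{equation}\label{eq:window}
  \sum_{u\in I_k,\,u<t}\varphi|h_{t-u}|\,\sigma_u
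  \lesssim\sigma_t/Q\qquad\text{for }t\in I_k.
\end{equation}

Consider a particle at a time $w_k<\tau$. Let $b\le w_k$ be the time at
which it found its current personal best, and let $I_j$ be the window
containing $b$. We call $k-j$ the \emph{age} of the particle at time
$w_k$. Every age is at most $T/N+1\lesssim Q$. The \emph{passing times}
of the particle, as seen from time $w_k$, are
\[
  t_i=b+\lceil(i-j)N\rceil,\qquad i\ge j.
\]
They are $\F_{w_k}$-measurable, and $t_i\in I_i$ by
Lemma~\ref{lem:orbit}(b). Moreover, $|t_{i+\ell}-t_i-\ell N|\le1$, as
required in Lemma~\ref{lem:reflect}.

We now bound the useful part of the noise from below. If $w_k<\tau$,
let $e_k$ be the unit vector in the direction of $\nabla f(G_{w_k})$, or
a fixed unit vector if this gradient is zero. For $\ell\ge1$, put
\[
  \zeta_{k,\ell}=\ip{e_k}{Z(w_k,t_{k+\ell},t_{k+\ell})},
\]
where $Z$ and the passing times belong to the leader at time $w_k$.

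\begin{lemma}\label{lem:fresh}
There is a number $q\in(0,1/2]$ with $q\gtrsim1$ such that, for all
$k\ge0$ and $\ell\ge1$, the event
\[
  H_{k,\ell}=\bigl\{\tau\le w_{k+\ell}\ \text{ or }\
  \zeta_{k,\ell}\le-q\sqrt\ell\,\sigma_{t_{k+\ell}}\bigr\}
\]
satisfies $\Pr(H_{k,\ell}\mid\F_{w_k})\ge q$.
\end{lemma}

\begin{proof}
All probabilities and expectations in this proof are conditional on
$\F_{w_k}$. If $\Pr(\tau\le w_{k+\ell})\ge1/2$, there is nothing to
show, so assume the opposite. Write $t=t_{k+\ell}$,
$\zeta=\zeta_{k,\ell}$ and $v=\sqrt\ell\,\sigma_t$. The variable $\zeta$
is a sum of at most $2\ell N$ martingale differences, each of absolute
value $\lesssim r^t$. Hence $E(\zeta)=0$ and $E(\zeta^2)\lesssim v^2$.
Integrating the Azuma--Hoeffding bound gives $E(\zeta^4)\lesssim v^4$.

At least $\ell N/3$ times $u\in[w_k,t)$ have distance at least $N/4$
from all multiples of $N$. For each of them, $|\sin u\theta|\ge1/2$.
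Also $|\sin(t-u)\theta|\ge1/2$, because $t$ lies in a window, and
$\Pr(u<\tau)\ge1/2$. Martingale differences are orthogonal, so
\eqref{eq:kernel} and Lemma~\ref{lem:orbit}(c) yield
\[
  E(\zeta^2)=\sum_{u=w_k}^{t-1}h_{t-u}^2\,
  E\bigl(\ip{e_k}{\xi_u}^2\,\mathbf{1}\{u<\tau\}\bigr)
  \gtrsim\ell Nr^{2t}\gtrsim v^2.
\]
By H\"older's inequality,
$E|\zeta|\ge E(\zeta^2)^{3/2}/E(\zeta^4)^{1/2}\gtrsim v$. Since
$E(\zeta)=0$, the negative part $\zeta^-=\max\{-\zeta,0\}$ has
expectation $E|\zeta|/2\gtrsim v$. Finally, the Paley--Zygmund
inequality gives
\[
  \Pr\bigl(\zeta^-\ge E(\zeta^-)/2\bigr)
  \ge\frac{(E(\zeta^-))^2}{4E(\zeta^2)}\gtrsim1.\qedhere
\]
\end{proof}

Let $\ell^*$ be the least odd integer with $\ell^*\ge Q^{3/5}$, and let
$J=\lceil Q^{2/3}\rceil$. We need the following two properties, for all
$k\le T$.
\begin{enumerate}
\item[(E2)] At least one of the events $H_{k+i\ell^*,\ell^*}$ with
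  $0\le i<\lfloor J/\ell^*\rfloor$ occurs.
\item[(E3)] At least $qK/4$ of the events $H_{i,1}$ with
  $k+J\le i<k+K$ occur.
\end{enumerate}
The event $H_{k,\ell}$ is determined at time $w_{k+\ell}$. By
Lemma~\ref{lem:fresh}, each of the two counts therefore stochastically
dominates a binomial variable with success probability $q$. For a given
$k$, (E2) fails with probability at most
$(1-q)^{\lfloor J/\ell^*\rfloor}$. By a Chernoff bound and
$K-J\ge K/2$, (E3) fails with probability at most $e^{-qK/16}$. Since
$J/\ell^*\gtrsim Q^{1/15}$, both bounds are below $e^{-U}$. So (E2) and
(E3) hold for all $k\le T$ with probability at least $1-U^{-2}$.

Call a run \emph{typical} if the condition on the initial velocities
holds together with (E1), (E2) and (E3). A run is typical with
probability at least $1-3U^{-2}\ge1-1/U$. The rest of the argument is
deterministic. We start with the gain of the leader at a passing time.

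\begin{lemma}\label{lem:leader}
In a typical run, let $\ell\le K$ be odd and $w_{k+\ell}<\tau$. Put
$G=G_{w_k}$ and $g=\nabla f(G)$. Consider the leader at time $w_k$, with
age $\nu$ and passing time $t=t_{k+\ell}$. Suppose that $H_{k,\ell}$
occurs, and that $G_u=G$ for all $u\ge w_k$ that precede the window
$I_{k+\ell}$. Then, for an absolute constant $C$, this particle
satisfies
\[
  f(X_t)\le f(G)-\frac q2\sqrt\ell\,\sigma_t\norm{g}
  +U^C(\nu+\ell)\sigma_t^2.
\]
For $\ell=1$, the condition on $G_u$ always holds.
\end{lemma}

\begin{proof}
The last sentence follows from Lemma~\ref{lem:orbit}(b). Let $b$ be the
time at which the particle found $G$. Then $X_b=G$, and $M_u=G$ from
time $b$ until the window $I_{k+\ell}$ begins.

Let $s=t_k\le w_k$ and $Y=X_s-G$. Lemma~\ref{lem:reflect}, applied from
$b$ to $s$ with $z=G$, and (E1) give
$\norm{Y}\lesssim\sqrt{\nu+1}\,\sigma_s$. The point $X_s$ has been
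evaluated by time $w_k$, so $f(G+Y)\ge f(G)$. By \eqref{eq:smooth},
\begin{equation}\label{eq:mirror}
  \ip{g}{-Y}\le\norm{Y}^2/2.
\end{equation}

Since $\nu\lesssim Q$, we may apply Lemma~\ref{lem:reflect} again, now
from $s$ to $t$. As $\ell$ is odd, we obtain
\[
  X_t-G=-r^{t-s}Y+Z(w_k,t,t)+\Delta',
\]
where
\[
  \Delta'=Z(s,w_k,t)+\sum_{u\in I_{k+\ell},\,u<t}
  \varphi h_{t-u}(M_u-G)+\Delta.
\]
By \eqref{eq:scales}, $\sigma_u$ varies by a factor of at most $3$ on
$[s,t]$. Both $s$ and $w_k$ lie in $I_k$, so (E1) gives
$\norm{Z(s,w_k,t)}\lesssim Q^{-1/4}\sigma_t$. In the sum, $P_u$ and
$G_u$ are at least as good as $G$. Hence
$\norm{M_u-G}\le2D(G)\lesssim Q^{4/5}\sigma_u$, and by
\eqref{eq:window} the sum has norm $\lesssim Q^{-1/5}\sigma_t$.
Altogether, $\norm{\Delta'}\le q\sigma_t/2$.

Because $w_{k+\ell}<\tau$, the event $H_{k,\ell}$ implies
$\ip{g}{Z(w_k,t,t)}\le-q\sqrt\ell\,\sigma_t\norm{g}$. Together with
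\eqref{eq:mirror}, this shows that
\[
  \ip{g}{X_t-G}\le\norm{Y}^2/2-\frac q2\sqrt\ell\,\sigma_t\norm{g}.
\]
By (E1), $\norm{Z(w_k,t,t)}\lesssim\sqrt\ell\,\sigma_t$. So both
$\norm{Y}^2$ and $\norm{X_t-G}^2$ are $\lesssim(\nu+\ell)\sigma_t^2$,
and the claim follows from \eqref{eq:smooth}.
\end{proof}

The error term in Lemma~\ref{lem:leader} grows with the age of the
leader. We therefore use the lemma twice. With $\ell=\ell^*$, it forces
changes of the global best, which keep the age small. With $\ell=1$, it
then gives steady progress. It does not matter how often the lead
passes from one particle to another.

\begin{lemma}\label{lem:gradient}
In a typical run, if $w_{k+K}<\tau$, then there is an $i$ with
$k\le i<k+K$ and $\norm{\nabla f(G_{w_i})}\le Q^{3/4}\sigma_{w_k}$.
\end{lemma}

\begin{proof}
Put $\sigma=\sigma_{w_k}$. By \eqref{eq:scales}, we have
$\sigma/3\le\sigma_t\le\sigma$ for $w_k\le t\le w_{k+K}$. Suppose that
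all $K$ gradients have norm greater than $Q^{3/4}\sigma$.

We first show that the global best changes in $(w_i,w_{i+J}]$ whenever
$k\le i\le k+K-J$. Assume that it does not. By (E2), the event
$H_{j,\ell^*}$ occurs for some $j$ with $i\le j\le i+J-\ell^*$. Apply
Lemma~\ref{lem:leader} at time $w_j$ with $\ell=\ell^*$. The gain term
is $\gtrsim Q^{3/10}Q^{3/4}\sigma^2=Q^{21/20}\sigma^2$. The error term
is $\lesssim Q\sigma^2$, since every age is $\lesssim Q$. So the leader
finds a point better than $G_{w_j}$ by time $w_{j+\ell^*}$, a
contradiction.

Consequently, for $k+J\le i<k+K$, the leader at time $w_i$ has age less
than $J$. If $H_{i,1}$ occurs for such an $i$, apply
Lemma~\ref{lem:leader} with $\ell=1$. The gain term is
$\gtrsim Q^{3/4}\sigma^2$, and the error term is
$\lesssim Q^{2/3}\sigma^2$. Hence
$f(G_{w_i})-f(G_{w_{i+1}})\gtrsim Q^{3/4}\sigma^2$. By (E3), this
happens for $\gtrsim Q$ values of $i$. Since $f(G_t)$ is non-increasing
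and non-negative, we conclude that $f(G_{w_k})\gtrsim Q^{7/4}\sigma^2$.
But (R1) gives $f(G_{w_k})\le\norm{G_{w_k}}^2/2\le Q^{8/5}\sigma^2$,
which is a contradiction.
\end{proof}

It remains to control the personal bests. A particle oscillates around
the midpoint of $P$ and $G$, and reflection in this midpoint maps $P$ to
$G$. This is where we use $\varphi_1=\varphi_2$. We also use strong
convexity from now on. By \eqref{eq:convex},
\begin{equation}\label{eq:radius}
  D(x)\le\sqrt{2f(x)/\mu}\le\norm{\nabla f(x)}/\mu.
\end{equation}

\begin{lemma}\label{lem:follow}
Let $f$ be $\mu$-strongly convex with $\mu\ge1/U$. In a typical run, let
$w_{k+2}<\tau$. Every particle with
$D(P_{w_{k+2}})\ge Q^2\sigma_{w_k}/3$ satisfies
$f(P_{w_{k+2}})\le\frac23f(P_{w_k})$.
\end{lemma}

\begin{proof}
From time $w_k$ to time $w_{k+1}$, the age of the particle either
increases by one or becomes zero. Hence it is even at time $w_i$ for
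some $i\in\{k,k+1\}$. Let $P=P_{w_i}$, let $b$ be the time at which $P$
was found, and let $t=t_{i+1}$ be the next passing time. Then $X_b=P$,
and $t-b$ is within $1$ of an odd multiple of $N$.

Apply Lemma~\ref{lem:reflect} from $b$ to $t$ with $z=P/2$, which is
allowed by (R2). We have $M_u-z=G_u/2+(P_u-P)/2$. By (R1) and
\eqref{eq:kernel}, the terms $G_u/2$ contribute a vector of norm
$\lesssim\theta TQ^{4/5}\sigma_t\lesssim Q^{9/5}\sigma_t$. The terms
$(P_u-P)/2$ vanish outside $I_{i+1}$, and inside it have norm at most
$D(P)\lesssim Q^2\sigma_u$. By \eqref{eq:window}, they contribute
$\lesssim Q\sigma_t$. By (E1), the noise contributes
$\lesssim\sqrt Q\,\sigma_t$. Thus
\[
  X_t=y+\Delta'',\qquad y=\frac{1-r^{t-b}}{2}\,P,\qquad
  \norm{\Delta''}\lesssim Q^{9/5}\sigma_t.
\]
Convexity and $f(0)=0$ give $f(y)\le f(P)/2$. Moreover,
$\norm{\nabla f(y)}\le\norm{y}\lesssim Q^2\sigma_t$. By
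\eqref{eq:smooth}, $f(X_t)-f(P)/2\lesssim Q^{19/5}\sigma_t^2$. On the
other hand, \eqref{eq:radius} and the hypothesis give
$f(P)\ge\mu D(P)^2/2\gtrsim Q^4\sigma_t^2$. Hence
$f(X_t)\le\frac23f(P)$. The claim follows because $t\le w_{k+2}$ and
$f(P)\le f(P_{w_k})$.
\end{proof}

The theorem now follows by showing that regularity cannot fail.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $c\ge1/\eta$ so large that $2^{-c}\le\varphi_0(a)$. The quantity
in parentheses in the bound on $\varphi$ is at least $2$. Hence
$\varphi\le\varphi_0(a)$, and $U$ is at least this quantity. It follows
that $n$, $m$, $L/\mu$ and $1/p$ are at most $U$, and that
$\ln(3+L\alpha^2/\epsilon)\le U/2$. After normalisation, every point $x$
of the initialisation box has $\norm{x}\le2\sqrt n$, so
$D(x)\le\norm{x}/\sqrt\mu\le2U$ by \eqref{eq:radius}. Thus
\eqref{eq:standing} holds, and the run is typical with probability at
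least $1-p$.

Consider a typical run, and suppose that $\tau<T$. By
Lemma~\ref{lem:noise}, (R1) or (R2) fails at time $\tau$. The left-hand
sides of these conditions never exceed $2U$, so
$\sigma_\tau\le2U<\sigma_0/3$. By \eqref{eq:scales}, $\tau>(K+3)N$.
There is therefore a $k\ge0$ with $w_{k+K}<\tau\le w_{k+K+1}$. Put
$\sigma=\sigma_{w_k}$, and note that $\sigma\le3\sigma_\tau$.

By Lemma~\ref{lem:gradient}, \eqref{eq:radius} and monotonicity,
$D(G_\tau)\le Q^{3/4}\sigma/\mu\lesssim Q^{3/4}\sigma_\tau$. So (R1)
holds at time $\tau$, and (R2) must fail for some particle. This
particle has $D(P_t)>Q^2\sigma/3$ for all $t\le\tau$. Applying
Lemma~\ref{lem:follow} at the times $w_k,w_{k+2},\dots$, and (R2) at
time $w_k$, we get
\[
  f(P_\tau)\le(2/3)^{\lfloor K/2\rfloor}f(P_{w_k})
  \le(2/3)^{\lfloor K/2\rfloor}Q^4\sigma^2.
\]
However, \eqref{eq:radius} gives $f(P_\tau)\ge Q^4\sigma^2/(18U)$. This
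is a contradiction, since $K=\lfloor Q/2\rfloor$ and $U\le Q$.

Hence $\tau=T$. For all $t<T$, condition (R1) yields
\[
  f(G_t)\le Q^{8/5}\sigma_t^2/2=Q^{8/5}\omega^t/(2\theta)
  \le\omega^t/\varphi.
\]
In the original units, this is the stated bound on $f(G_t)-f(x^*)$. We
have $t_\epsilon<T$, because
\[
  \ln\bigl(1+L\alpha^2/(\varphi\epsilon)\bigr)
  \le\ln(1/\varphi)+\ln(1+L\alpha^2/\epsilon)\le3U/4.
\]
Finally, $\omega^t\le\exp(-\varphi^at)$ shows that the bound is smaller
than $\epsilon$ at time $t_\epsilon$.
\end{proof}

\section{Non-Convex Functions}\label{sec:nonconvex}

Strong convexity served only to make the best positions approach $x^*$
as fast as the swings decay. Without it, we can still follow the swarm
for as long as the swings are much larger than the initial sublevel set.
This is long enough to find a point with small gradient.

\begin{theorem}\label{thm:nonconvex}
For every $a\in(1/2,9/16]$ there is a constant $c$ such that the
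following holds. Let $f:\R^n\to\R$ be $L$-smooth with a global minimiser
$x^*$. Suppose that $\norm{x-x^*}\le\rho$ for all $x$ with
$f(x)\le\max\{f(y):y\in[-\alpha,\alpha]^n\}$. Let $m\ge1$, $\epsilon>0$
and $0<p\le1/2$. Run the basic PSO with $m$ particles,
$\varphi_1=\varphi_2=\varphi$ and $\omega=1-\varphi^a$, where
\[
  0<\varphi\le\left(\frac{nm}{p}\cdot\frac{\rho}{\alpha}\cdot
  \Bigl(1+\frac{L\rho}{\epsilon}\Bigr)\right)^{-c}.
\]
Then, with probability at least $1-p$, there is a
$t\le\varphi^{-a}\ln(1/\varphi)$ such that
$\norm{\nabla f(G_t)}<\epsilon$.
\end{theorem}

\begin{proof}
The ball of radius $\rho$ around $x^*$ contains the initialisation box,
so $\rho\ge\alpha$. With $c$ chosen as before, $n$, $m$, $1/p$,
$\rho/\alpha$ and $L\rho/\epsilon$ are at most $U$. After normalisation,
$1\le\rho\le U$, and \eqref{eq:standing} holds. Moreover, $D(G_t)$ and
all $D(P_t^{(i)})$ are at most $\rho$ at all times. The run is typical
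with probability at least $1-p$, and we assume that it is.

Let $t^*$ be the last time with $Q^{4/5}\sigma_{t^*}\ge\rho$. Then
$\omega^{t^*}=\theta\sigma_{t^*}^2\ge\theta Q^{-8/5}\ge\varphi$, so
$t^*\le\varphi^{-a}\ln(1/\varphi)<T$. Conditions (R1) and (R2) hold up
to time $t^*$. By Lemma~\ref{lem:noise}, it follows that $\tau>t^*$.

By the maximality of $t^*$, we have
$\sigma_{t^*}\le2\rho Q^{-4/5}<\sigma_0/3$. Hence $t^*>(K+3)N$, and
there is a $k\ge0$ with $w_{k+K}\le t^*<w_{k+K+1}$. It satisfies
$\sigma_{w_k}\le3\sigma_{t^*}$. Lemma~\ref{lem:gradient} gives a time
$t\le t^*$ with
\[
  \norm{\nabla f(G_t)}\le3Q^{3/4}\sigma_{t^*}\le6\rho Q^{-1/20}<\rho/U.
\]
In the original units, this reads
$\norm{\nabla f(G_t)}<L\rho/U\le\epsilon$.
\end{proof}

If $f$ is also convex, then
$f(G_t)-f(x^*)\le\rho\norm{\nabla f(G_t)}$. We can then apply
Theorem~\ref{thm:nonconvex} with $\epsilon/\rho$ in place of $\epsilon$,
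and with $\varphi$ equal to its upper bound. With probability at least
$1-p$, the FHT is polynomial in $n$, $m$, $\rho/\alpha$, $1/p$ and
$1+L\rho^2/\epsilon$. No strong convexity is needed for this.

\section{Conclusions}

Examples of stagnation have led to many variants of PSO with an extra
source of randomness. We have shown that no such addition is needed for
a polynomial bound that holds with high probability on smooth, strongly
convex functions. With small, equal acceleration coefficients and weak
damping, the random factors already present in the algorithm are enough,
even for one particle. These parameters lie inside the classical
convergence region. The case of one particle in one dimension also shows
that an infinite expected FHT can go together with fast success in
almost every run, and restarts then give a polynomial expectation.

Our results have clear limits. The parameters depend on the dimension,
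the swarm size, the accuracy and bounds on the function, and the degrees
of the polynomials are too large to guide practice. We do not claim a
finite expected FHT without restarts, nor convergence over an infinite
time horizon. The lower end $a=1/2$ of our range cannot be lowered,
whereas the upper end $9/16$ comes from worst-case estimates of the
motion of the best positions. We conjecture that
Theorem~\ref{thm:main} holds for all $1/2<a<1$, that is, up to the
exponent at which the parameters approach the boundary of the
region~\eqref{eq:region}.

\end{document}
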